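# On the Possible Tails of Ratios of Fréchet Random Variables and Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which tails the ratios of jointly 1-Fréchet random variables can have. A matrix $(\alpha_{st})$ consists of the ratio tail indices of a Fréchet vector if and only if $-\log(1-1/\alpha_{st})$ is nonnegative, vanishes on the diagonal and satisfies the triangle inequality. For sample-continuous Fréchet processes on a compact metric space, we characterize the good rate functions that can govern the large deviations of the log-ratios at speed $z^p$, $p\ge1$. They are the $p$-homogeneous ones that are subadditive under maxima and, when $p=1$, obey one truncation inequality. For a Brown–Resnick process we compute the rate function, and show that it is the Gaussian one exactly when the Cameron–Martin form is Markovian. As an application, we find all matrices of Heffernan–Tawn scale exponents that inverted max-stable vectors produce under a pure scale normalization.

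**Keywords:** max-stable process, ratio tail index, realization problem, large deviations, Dirichlet form, conditional extremes

## 1 Introduction

A positive random variable $Z$ is *regularly varying* with index $\alpha$ if
$$\lim_{x\to\infty}\frac{\mathbb P(Z>xy)}{\mathbb P(Z>x)}=y^{-\alpha},\qquad y>0 .$$
Wang (2011) characterized this property for the ratio of two jointly 1-Fréchet variables and called $\alpha$ the *ratio tail index*. He showed that $\alpha\ge1$, and that $\alpha$ records features of the dependence which the tail dependence index misses.

To use a dependence coefficient for more than two variables, one must know which values can occur together. This *realization problem* was solved for extremal coefficients by Schlather and Tawn (2002). For tail dependence indices it was studied by Embrechts et al. (2016) and Fiebig et al. (2017), and it is NP-complete (Janßen et al., 2023). We know of no earlier work on it for ratios. Results on discrete choice might suggest that there is nothing to find: if the Fréchet index may vary, ratios of Fréchet vectors approximate any law of ratios (Dagsvik, 1995; Fosgerau et al., 2013). Such approximations, however, do not see the tails.

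In this paper we solve the realization problem for ratio tails at two levels. At the level of pairs, let $\alpha(s,t)$ be the tail index of $X_s/X_t$ and put $\beta=1-1/\alpha$. Then
$$\beta(s,k)\ge\beta(s,t)\,\beta(t,k),$$
and there is no further constraint beyond $0\le\beta\le1$ and $\beta(t,t)=1$ (Theorem 1). This holds for vectors, and for stationary fields when $\beta$ is a continuous function of the lag.

Our main result, Theorem 2, concerns all the ratios of a sample-continuous process on a compact space at once. On the logarithmic scale their joint tail is described by a rate function $I$ on paths. We show that a homogeneous good rate function occurs if and only if
$$I(u\vee w)\le I(u)+I(w),$$
together with one more inequality in the case of power tails. Theorem 3 computes $I$ when the spectral functions are positive and satisfy a large deviation principle, under an extra moment condition for power tails. For quadratic $I$, the inequality above is the Markov property of Dirichlet forms. Thus the ratios of a fractional Brown–Resnick process have the large deviations of the underlying fractional Brownian motion exactly when the Hurst index is at most $1/2$.

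Ratio tails also control a different limit. Papastathopoulos and Tawn (2016) derived the conditional limit laws of Heffernan and Tawn (2004) for inverted max-stable pairs, under assumptions on the spectral density. We show that a limit under pure scaling exists if and only if the ratio is regularly varying, and that the scale exponent is $\beta$ (Corollary 2).

Section 2 fixes notation. Sections 3 and 4 treat pairs and joint tails, and Section 5 gives examples. Section 6 concerns conditional limits. Theorems 2 and 3 are proved in Section 7, and Section 8 is a short discussion.

## 2 Preliminaries

We call $X=(X_t)_{t\in T}$ *Fréchet* if each of its finite subvectors has a representation
$$\mathbb P(X_{t_i}\le x_i,\ i\le n)=\exp\Big(-\int\max_{i\le n}\frac{f_{t_i}}{x_i}\,d\mu\Big),\tag{1}$$
with *spectral functions* $f_t\ge0$ satisfying $0<\int f_t\,d\mu<\infty$ (de Haan, 1984). It is *standard* if these integrals equal one. Other Fréchet indices reduce to this case by taking powers. For independent copies $X',X''$ and $a,b>0$,
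$$aX'\vee bX''\overset d=(a+b)X .\tag{2}$$
Proposition 1 of Wang (2011) gives, after rescaling,
$$\mathbb P(X_s/X_t>x)=\frac{\gamma(x)}{\gamma(x)+\int f_t\mathbf 1_{\{f_s\le xf_t\}}d\mu},\qquad \gamma(x):=\frac1x\int f_s\mathbf 1_{\{f_s>xf_t\}}d\mu .\tag{3}$$
So the ratio is bounded if $\gamma$ eventually vanishes. Otherwise its tail is asymptotic to $\gamma(x)/\int f_t\,d\mu$.

When $T$ is a compact metric space, possibly finite, let $C$ be the space of continuous real functions on $T$ with the supremum norm. Write
$$u_+=u\vee0,\qquad \bar u=u-\min u,\qquad \operatorname{osc}u=\max\bar u,\qquad C_0=\{u\in C:\min u=0\}.$$
Let $G$ be a random element of $C$ with $\mathbb Ee^{\max G}<\infty$, and let $G_i$ be independent copies of it. Let $\{\xi_i\}$ be an independent Poisson process on $\mathbb R$ with intensity $e^{-c}dc$. Put
$$Y=\max_i(\xi_i+G_i),\qquad X=e^Y .\tag{4}$$
Only finitely many atoms $\xi_i+G_i$ reach above any given level, so $X$ has continuous paths. It is Fréchet, with spectral functions $e^{G(t)}$.

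A *gauge of order* $p\ge1$ is a function $I:C\to[0,\infty]$ such that

- $I(0)=0$, $I(u+c)=I(u)$ and $I(au)=a^pI(u)$ for $c\in\mathbb R$ and $a>0$;
- the set $\{u\in C_0:I(u)\le1\}$ is compact.

A gauge is lower semicontinuous, and it is bounded away from zero on $\{\operatorname{osc}u\ge\delta\}$ for each $\delta>0$. A random element $R$ of $C_0$ *has gauge* $I$ if, for all Borel sets $A\subset C_0$, as $z\to\infty$,
$$-\inf_{A^\circ}I\le\liminf z^{-p}\log\mathbb P(R/z\in A)\le\limsup z^{-p}\log\mathbb P(R/z\in A)\le-\inf_{\operatorname{cl}A}I.\tag{5}$$
Any good rate function satisfying (5), extended to $C$ by translation invariance, is a gauge. Homogeneity follows from the uniqueness of rate functions, and $I(0)=0$ holds because $R/z\to0$.

A sample-continuous Fréchet process has strictly positive paths (Lemma 2 below). We say that it has *ratio gauge* $I$ if $R=\log(X/\min X)$ has gauge $I$. Order $p=1$ corresponds to power tails of the ratios, and $p=2$ to lognormal tails. Standardizing the margins changes $R$ by a bounded amount, so it affects neither the ratio gauge nor the ratio tail indices.

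## 3 Ratio Tail Indices

For any Fréchet family define
$$\alpha(s,t)=\sup\{a>0:\mathbb E(X_s/X_t)^a<\infty\},\qquad\beta(s,t)=1-1/\alpha(s,t).$$
By (3), $\alpha\in[1,\infty]$. If $X_s/X_t$ is regularly varying, then $\alpha(s,t)$ is its index.

**Theorem 1.** *(i) Every Fréchet family satisfies, for all $s,t,k\in T$,*
$$\beta(t,t)=1,\qquad\beta(s,k)\ge\beta(s,t)\beta(t,k).\tag{6}$$

*(ii) Let $T$ be finite and let $\beta:T^2\to[0,1]$ satisfy (6). Then there is a standard Fréchet vector such that $X_s/X_t$ is regularly varying with index $1/(1-\beta(s,t))$ when $\beta(s,t)<1$, and bounded when $\beta(s,t)=1$.*

*(iii) The conclusion of (ii) also holds for $T=\mathbb Z^m$ or $\mathbb R^m$ if $\beta(s,t)$ is a continuous function of $s-t$. In this case $X$ can be taken stationary, mixing and sample-continuous.*

The constructions rest on a class of spectral functions whose ratios are always regularly varying or bounded.

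**Lemma 1.** *Let $(K,w)$ be a $\sigma$-finite measure space and let $b,b':K\to[0,1]$ be measurable. Let $c,c'>0$ be integrable, with $\eta=\log(c'/c)$ bounded. On $K\times(0,\infty)$ put*
$$f_s=ce^{-rb},\qquad f_t=c'e^{-rb'},\qquad\mu=w(dk)\,(1+r)^{-2}dr,$$
*and let $\Delta=b'-b$. If $w(\Delta>0)=0$, then $X_s/X_t$ is bounded. Otherwise it is regularly varying with index $\operatorname{ess\,inf}_{\{\Delta>0\}}b'/\Delta$.*

*Proof.* Take $\log x>\sup|\eta|$. Then $f_s>xf_t$ if and only if $\Delta>0$ and $r>(\log x+\eta)/\Delta$. This proves the first claim.

For the second, insert $(1+r)^{-2}=\int_0^\infty\lambda e^{-\lambda}e^{-\lambda r}d\lambda$ into (3) and integrate over $r$. This gives
$$x\gamma(x)=\int_{\{\Delta>0\}}\int_0^\infty\frac{c\,\lambda e^{-\lambda}e^{-a\eta}}{b+\lambda}\,x^{-a}\,d\lambda\,w(dk),\qquad a=\frac{b+\lambda}{\Delta}.$$
Thus $x\gamma(x)=\int x^{-a}\nu(da)$ for a positive measure $\nu$ whose support has infimum $a_0=\operatorname{ess\,inf}_{\{\Delta>0\}}b/\Delta$. As $x\to\infty$, the probability measures proportional to $x^{-a}\nu(da)$ converge weakly to the point mass at $a_0$. Hence $\gamma(xy)/\gamma(x)\to y^{-1-a_0}$ for $y>1$. Since $1+b/\Delta=b'/\Delta$, the lemma follows. ∎

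*Proof of Theorem 1.* (i) Let $0<b<1$ and $a=1/(1-b)$. By (3) and Fubini's theorem, with $0/0=0$,
$$\mathbb E(X_s/X_t)^a<\infty\iff\int f_s(f_s/f_t)^{a-1}d\mu<\infty\iff f_s/f_t^{\,b}\in L^{1/(1-b)}(\mu).$$
Suppose $0<b<\beta(s,t)$ and $0<b'<\beta(t,k)$. Up to null sets, $\{f_s>0\}\subset\{f_t>0\}\subset\{f_k>0\}$, and
$$f_s/f_k^{\,bb'}=\big(f_s/f_t^{\,b}\big)\big(f_t/f_k^{\,b'}\big)^{b}.$$
Since $(1-b)+b(1-b')=1-bb'$, Hölder's inequality puts the left side in $L^{1/(1-bb')}$. Hence $\beta(s,k)\ge bb'$, and (6) follows.

(ii) Let $w$ be counting measure on $K=T$, and put $f_t(k,r)=e^{-r\beta(t,k)}$. For a pair $(s,t)$, apply Lemma 1 with $b=\beta(s,\cdot)$ and $b'=\beta(t,\cdot)$. By (6),
$$\Delta\le(1-\beta(s,t))\,b',$$
with equality at $k=t$. If $\beta(s,t)=1$, then $\Delta\le0$ and the ratio is bounded. Otherwise the infimum of $b'/\Delta$ is $1/(1-\beta(s,t))$, attained at $k=t$. Finally, standardize the margins.

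(iii) Let $w$ be counting or Lebesgue measure, and put $f_t(k,r)=e^{-|t-k|-r\beta(t,k)}$. Now $|\eta|\le|s-t|$. The argument of (ii) applies, because by continuity the infimum at $k=t$ is also the essential infimum. The process is a mixed moving maximum, hence stationary and mixing (Stoev, 2008). Its spectral functions are continuous in $t$ with integrable local suprema, so it has a sample-continuous version (Resnick and Roy, 1991). ∎

The Hölder step is the one behind the weak triangle inequality for Rényi divergences (Mironov, 2017). The construction adapts Fréchet's embedding of a metric space through its distance functions.

**Remark 1.** Suppose $X_1/X_2$ and $X_2/X_3$ both have index 2. For arbitrary random variables, their product can have index 1. For a Fréchet vector its index is at least $4/3$, and this value occurs.

For a stationary field on $\mathbb R^m$, write the indices as functions of the lag. Then (6) gives $\beta(nh)\ge\beta(h)^n$. In particular, if $|h|\,\alpha(h)\to\infty$ as $h\to0$, then $\alpha\equiv\infty$.

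**Remark 2.** In (ii), the law of $X$ can be taken arbitrarily close, in the weak topology, to that of any given standard Fréchet vector with spectral functions $g_t$. Use $g_t+\varepsilon\max_kg_k$ on one space and $\varepsilon f_t$ on a disjoint one, and then standardize. The first part has bounded ratios, so it does not contribute to $\gamma(x)$ for large $x$.

## 4 Joint Tails of Ratios

From now on, except in Section 6, $T$ is a compact metric space. Consider two conditions on a function $I:C\to[0,\infty]$:
$$I(u\vee w)\le I(u)+I(w)\qquad\text{for all }u,w\in C,\tag{A}$$
$$I(u\vee\ell)+(\ell-\min u)\le I(u)\qquad\text{for all }u\in C,\ \ \min u\le\ell\le\max u.\tag{B}$$
Condition (A) says that two extreme patterns can be superposed at no more than the sum of their costs. Condition (B) says that raising the floor of a pattern by some amount saves at least that amount.

**Theorem 2.** *Let $I$ be a gauge of order $p\ge1$. There is a sample-continuous Fréchet process on $T$ with ratio gauge $I$ if and only if*

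- *$I$ satisfies (A), when $p>1$;*
- *$I$ satisfies (A) and (B), when $p=1$.*

*The process can be taken standard. When $p=1$, it can also be chosen so that every ratio $X_s/X_t$ is regularly varying or bounded.*

If $T$ has two points, (A) is automatic and (B) is Wang's bound $\alpha\ge1$.

We next compute the ratio gauge from the spectral functions. Let $\mathcal S_p$ be the class of lower semicontinuous, translation invariant functions $C\to[0,\infty]$ that vanish at $0$ and satisfy (A), and also (B) if $p=1$. This class is closed under pointwise suprema.

**Theorem 3.** *Let $X$ be given by (4), where $G$ takes values in $C_0$ and has gauge $S$ of order $p\ge1$. If $p=1$, assume also that $\mathbb Ee^{(1+\varepsilon)\max G}<\infty$ for some $\varepsilon>0$. Then $X$ has ratio gauge $\widehat S$, the largest member of $\mathcal S_p$ below $S$. For $p>1$, $\widehat S$ is the lower semicontinuous envelope of*
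$$u\mapsto\inf\Big\{\sum_{i=1}^mS(g_i):\ m\ge1,\ g_i\in C,\ u=g_1\vee\dots\vee g_m\Big\}.\tag{7}$$

Both theorems are proved in Section 7.

Now let $W$ be a centered Gaussian process with continuous paths on $T$, with Cameron–Martin space $\mathcal H$. Put
$$\mathcal E(u)=\inf\{\|h\|_{\mathcal H}^2:\ h\in\mathcal H,\ h-u\text{ is constant}\},\qquad S=\mathcal E/2 .$$
By Schilder's theorem for Gaussian measures (Deuschel and Stroock, 1989, Section 3.4) and the contraction principle, $\overline W$ has gauge $S$ of order 2. Taking $G=W-\frac12\operatorname{Var}W$ in (4) gives the *Brown–Resnick process* (Kabluchko et al., 2009).

**Corollary 1.** *The Brown–Resnick process has ratio gauge $\widehat S$. The following are equivalent:*

1. *$\widehat S=S$;*
2. *some sample-continuous Fréchet process has ratio gauge $S$;*
3. *$\mathcal E(|u|)\le\mathcal E(u)$ for all $u\in C$.*

*Proof.* Write $\xi_i+G_i=(\xi_i+\min G_i)+\overline{G_i}$. By the mapping theorem, $X$ is a constant multiple of the process (4) built from $\overline G$ under the law $\mathbb Q\propto e^{\min G}\mathbb P$. All exponential moments of $\|G\|$ are finite. By Hölder's inequality, for every $q>1$ there is a constant $c_q$ such that $\mathbb Q(A)\le c_q\mathbb P(A)^{1/q}$ and $\mathbb P(A)\le c_q\mathbb Q(A)^{1/q}$ for all events $A$. So $\overline G$ has gauge $S$ under $\mathbb Q$, and Theorem 3 applies.

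By Theorems 2 and 3, statements 1 and 2 both say that $\mathcal E$ satisfies (A). If statement 3 holds, the parallelogram law gives, for $u,w$ of finite energy,
$$\mathcal E(u\vee w)+\mathcal E(u\wedge w)=\tfrac12\big[\mathcal E(u+w)+\mathcal E(|u-w|)\big]\le\mathcal E(u)+\mathcal E(w).$$
This implies (A).

Conversely, (A) with $w=0$ gives $\mathcal E(v_+)\le\mathcal E(v)$ for all $v$. If $\mathcal E(u)<\infty$, then $u_+$ and $u_-=(-u)_+$ therefore have finite energy. Take $v=u_+-\varepsilon u_-$ and let $\varepsilon\downarrow0$. This shows that the bilinear form satisfies $\mathcal E(u_+,u_-)\le0$, which is statement 3. ∎

Statement 3 is the Beurling–Deny condition. For a form that ignores constants, it is the Markov property of Dirichlet forms, and the last two steps above are standard in that theory (Fukushima et al., 2011). For finite $T$ and nondegenerate increments, it says that the matrix of $\mathcal E$ is a graph Laplacian. Röttger et al. (2023) found the same condition for extremal total positivity of Hüsler–Reiss distributions.

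## 5 Examples

**Example 1 (Fractional Brown–Resnick processes).** Let $W$ be fractional Brownian motion on $[0,1]$ with Hurst index $H$. For $H=1/2$, $\mathcal E(u)=\int u'^2$. For $H<1/2$, $\mathcal E(u)$ is a constant times the infimum of
$$\iint_{\mathbb R^2}\frac{(v(x)-v(y))^2}{|x-y|^{2+2H}}\,dx\,dy$$
over continuous extensions $v$ of $u$ (see Lodhia et al., 2016). In both cases, taking absolute values does not increase the energy. So $\widehat S=S$.

For $1/2<H<1$, the increments over $[0,1/2]$ and $[1/2,1]$ have correlation $\rho\in(0,1)$. The least energy of a path with increments $a,b$ over these intervals is proportional to $a^2+b^2-2\rho ab$. Let $u$ be the minimizer with values $-1,0,1$ at $0,1/2,1$. Then $\mathcal E(|u|)>\mathcal E(u)$. Hence no sample-continuous Fréchet process has the ratio gauge of this Gaussian process.

For $H=1$, $S$ is finite only on affine functions. By (7), a convex polygonal path with distinct slopes $a_1,\dots,a_m$ has $\widehat S=\frac12\sum a_i^2$. Passing to the envelope does not lower this value, since uniform convergence of convex functions implies convergence of their slopes almost everywhere.

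**Example 2 (Joint constraints are stronger than pairwise ones).** On $T=\{1,\dots,d\}$ let
$$I(u)=c\,\|u-m(u)\|_2,$$
where $m(u)$ is the mean of the coordinates. The corresponding pairwise indices all equal $c/\sqrt2$, which Theorem 1 allows as soon as $c\ge\sqrt2$.

Condition (A) holds, because $I(u)^2=c^2d^{-1}\sum_{i<j}(u_i-u_j)^2$ and each increment of $u\vee w$ is bounded in absolute value by that of $u$ or of $w$. For (B), let $v=\overline{u\vee\ell}$ be nonzero, with $k$ zero coordinates. Since $\sum v_i^2\le(\sum v_i)^2$, the right derivative in $\ell$ satisfies
$$-\frac{d}{d\ell}I(u\vee\ell)=\frac{c\,k\,m(v)}{\|v-m(v)\|_2}\ge\frac{c}{\sqrt{d(d-1)}} .$$
The bound is approached by $v=(1,\varepsilon,\dots,\varepsilon,0)$. So $I$ is a ratio gauge if and only if $c\ge\sqrt{d(d-1)}$.

**Example 3 (Simultaneously large ratios).** Let $T=\{0,\dots,d\}$ and suppose $X$ has a ratio gauge $I$ of order 1. For nonempty $A\subset\{1,\dots,d\}$, (5) and homogeneity give
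$$a(A):=\lim_{x\to\infty}\frac{-\log\mathbb P(X_j/X_0>x,\ j\in A)}{\log x}=\inf\{I(u):u_j-u_0\ge1,\ j\in A\}.$$
A finite-valued set function arises in this way if and only if it is at least one, nondecreasing and subadditive.

Necessity follows from (A) and (B), after normalizing $u_0=w_0=0$. For sufficiency, take
$$I(u)=\min\Big\{\sum_Aa(A)r_A:\ r_A\ge0,\ \bar u=\max_Ar_A\mathbf 1_A\Big\},$$
with $\min\emptyset=\infty$. Replacing $r_A$ by $(r_A-\ell)_+$ proves (B). Doing this for the function with the lower minimum, and then taking maxima of coefficients, proves (A). The infimum above is the least value of $\sum a(A_i)$ over covers of $A$, which is $a(A)$.

## 6 Conditional Limit Laws

If $X$ is standard Fréchet, then $E_t=1/X_t$ has standard exponential margins and is called *inverted max-stable*. The model of Heffernan and Tawn (2004) describes $E_s$ when $E_t$ is large. We consider its pure scale case, in which the index of the normalizing function is the *scale exponent*.

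**Corollary 2.** *For $s\ne t$, the following are equivalent:*

1. *for some $b(z)>0$, the law of $E_s/b(z)$ given $E_t>z$ has a nondegenerate weak limit as $z\to\infty$;*
2. *$X_s/X_t$ is regularly varying.*

*In this case $b$ is regularly varying with exponent $\beta(s,t)$. It can be chosen so that the limit has survival function $\exp(-y^{\alpha(s,t)})$.*

*Consequently, a finite matrix with unit diagonal and other entries in $[0,1)$ consists of the scale exponents of an inverted max-stable vector if and only if it satisfies (6).*

*Proof.* Put $\psi(x)=\int(f_s/x-f_t)_+\,d\mu$. By (1) and Fubini's theorem,
$$\mathbb P(E_s>y\mid E_t>z)=\exp(-z\psi(z/y)),\qquad\psi(x)=\int_x^\infty\gamma(v)\frac{dv}v .$$
By Karamata's theorem and the monotone density theorem, $\psi$ is regularly varying with exponent $-\alpha<0$ if and only if $\gamma$ is.

Assume statement 2. Define $x(z)$ by $\psi(x(z))=1/z$ and put $b(z)=z/x(z)$. Then $b$ has exponent $1-1/\alpha$, and $z\psi(x(z)/y)\to y^\alpha$. By convergence of types, every other admissible $b$ is asymptotic to a constant multiple of this one.

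Assume statement 1, and put $a_n=n/b(n)$. Then $n\psi(a_n/y)$ converges in $[0,\infty]$ for a dense set of $y$, and the limit is positive and finite on an interval. If $\psi$ had a first zero $x_0$, we would get $a_n/y\to x_0$ for two different values of $y$, which is impossible. So $\psi>0$, and hence $a_n\to\infty$. A monotone function with these properties is regularly varying (Feller, 1971, Section VIII.8, Lemma 3). Its exponent is at most $-1$, because $x\psi(x)$ is nonincreasing. This gives statement 2.

The last assertion now follows from Theorem 1. ∎

## 7 Proofs of Theorems 2 and 3

Throughout, $X$ is a sample-continuous Fréchet process, $Y=\log X$ and $R=\overline Y$. Put $\theta=1$ if $p=1$ and $\theta=0$ otherwise. A quantity is *negligible* if it is $o(e^{-Kz^p})$ for every $K$.

We begin with a covering argument; compare Dombry and Eyi-Minko (2012).

**Lemma 2.** *Almost surely $\min X>0$. For every $\delta>0$, the probability $\mathbb P(\min Y<-\delta z)$ is negligible.*

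*Proof.* By continuity and compactness, there are $a>0$ and balls $B_1,\dots,B_m$ covering $T$ such that $\mathbb P(\inf_{B_j}X>a)\ge1/2$ for each $j$. By (2), $nX$ is distributed as the maximum of $n$ independent copies of $X$. Hence $\mathbb P(\min X\le a/n)\le m2^{-n}$ for all $n$. ∎

Define the *lower rate*
$$J(u)=\sup_{\delta>0}\ \limsup_{z\to\infty}\ -z^{-p}\log\mathbb P(\|R-z\bar u\|<\delta z).$$
The lower bound in (5) holds if and only if $J\le I$. If all of (5) holds, then $J=I$.

**Lemma 3.** *$J\in\mathcal S_p$.*

*Proof.* The definition shows that $J$ is lower semicontinuous, translation invariant and zero at $0$. By (2), for $h\ge1$,
$$Y\overset d=(Y'-h)\vee\big(Y''+\log(1-e^{-h})\big).\tag{8}$$
Fix $M$ with $\mathbb P(\|Y\|\le M)\ge1/2$.

*Step 1: fixing the level.* We claim that for $u\in C_0$ with $J(u)<\infty$ and for $\delta>0$,
$$\liminf z^{-p}\log\mathbb P(\|Y-zu\|<\delta z)\ge-J(u).\tag{9}$$
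Let $\pi$ be the probability in (9), and let $F=\{\|R-zu\|<\delta z/2\}$. For an integer $k\ge1$, let $F_k=F\cap\{k-1\le\min Y<k\}$.

Apply (8) with $h=k$. If $Y'$ satisfies $F_k$ and $\|Y''\|\le M$, the right side of (8) is within $\max(\delta z/2,M)+1$ of $zu\vee0=zu$. So $\mathbb P(F_k)\le2\pi$ for large $z$, uniformly in $k$. The event $F\cap\{-\delta z/2\le\min Y<0\}$ has probability at most $\pi$.

The event $\{\min Y<-\delta z/2\}$ has negligible probability by Lemma 2. So does $\{\min Y\ge z^{p+1}\}$, because the margins are Fréchet. Thus $\mathbb P(F)\le(2z^{p+1}+3)\pi$ up to a negligible term, which proves (9).

*Step 2: condition (A).* Let $J(u),J(w)<\infty$. By symmetry and translation we may assume $\min w=0$ and $\min u=-\ell\le0$. Use (8) with $h=\ell z+1$. If $\|Y'-z\bar u\|<\delta z$ and $\|Y''-zw\|<\delta z$, the right side is within $\delta z+1$ of $z(u\vee w)$. Independence and (9) give $J(u\vee w)\le J(u)+J(w)$.

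*Step 3: condition (B), for $p=1$.* Let $u\in C_0$ with $J(u)<\infty$, let $0<\ell<\max u$, and let $0<\delta<\max u-\ell$. Put $n=\lceil e^{\ell z}\rceil$ and write $Y\overset d=\max_{i\le n}Y_i-\log n$, with independent copies $Y_i$. Consider the events
$$H_i=\Big\{\|Y_i-zu\|<\delta z,\ \ \big\|\max_{j\ne i}Y_j-\log n\big\|\le M+1\Big\}.$$
Each has probability at least $\pi/2$.

For large $z$ these events are disjoint. Indeed, on $H_i$ the function $Y_i-\log n$ exceeds $M+1$ somewhere, which it does not on $H_j$ for $j\neq i$. On each $H_i$, the maximum is within $2\delta z$ of $z(u-\ell)_+$. Their union has probability at least $e^{\ell z}\pi/2$, so (9) yields $J(u\vee\ell)\le J(u)-\ell$.

The case $\ell=0$ is trivial. The case $\ell=\max u$ follows by letting $\ell\uparrow\max u$ in $\ell\le J(u)$. ∎

The next lemma transfers estimates from $G$ to $X$. Let $\Lambda$ be the intensity measure of the atoms $y=\xi_i+G_i$ in (4).

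**Lemma 4.** *Let $X$ be given by (4), with $G\in C_0$.*

*(i) $J\le J_G$, where $J_G$ is the lower rate defined with $G$ in place of $R$.*

*(ii) Let $I$ be a gauge satisfying (A). For $\delta,M>0$ put*
$$\varphi(u)=M\wedge\inf\{I(v):\|v-u\|\le\delta\}.$$
*Suppose that for all $\delta,M>0$ and $0<\lambda<1$,*
$$D(z)=\int_{\{\max y>0\}}\big(e^{\lambda z^p\varphi(y_+/z)}-1\big)\Lambda(dy)$$
*stays bounded as $z\to\infty$. Then $R$ satisfies the upper bound in (5).*

*Proof.* (i) With positive probability, not depending on $z$, exactly one $\xi_i$ lies in $[0,1]$ and the maximum of the remaining atoms has norm at most some fixed constant. Given this event, the mark $G_i$ has the law of $G$. If $u\in C_0$ and $\|G_i-zu\|<\delta z$, then $\|Y-zu\|<2\delta z$ for large $z$. This proves (i).

(ii) The function $\varphi$ is lower semicontinuous and translation invariant. It satisfies (A), because $\vee$ is 1-Lipschitz in the supremum norm. Therefore
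$$\varphi(Y_+/z)\le\sum\varphi(y_+/z),$$
where the sum runs over the finitely many atoms with $\max y>0$. The exponential formula for Poisson processes gives $\mathbb Ee^{\lambda z^p\varphi(Y_+/z)}\le e^{D(z)}$.

Let $F\subset C_0$ be closed, and let $F^{4\delta}$ be its closed $4\delta$-neighborhood in $C_0$. If $R/z\in F$ and $\min Y\ge-\delta z$, then $\varphi(Y_+/z)\ge M\wedge\inf_{F^{4\delta}}I$. By Markov's inequality and Lemma 2,
$$\limsup z^{-p}\log\mathbb P(R/z\in F)\le-\lambda\big(M\wedge\inf_{F^{4\delta}}I\big).$$
Let $\lambda\uparrow1$, $M\uparrow\infty$ and $\delta\downarrow0$. Compactness of the level sets gives $\inf_{F^{4\delta}}I\uparrow\inf_FI$. ∎

*Proof of Theorem 2.* Necessity is Lemma 3, since $J=I$.

For sufficiency, let $K=\{u\in C_0:I(u)=1\}$. If $K$ is empty, then $I$ is infinite on all nonconstant functions, and we take $X_t$ to be the same variable for all $t$. Otherwise let $(u_j)_{j\ge1}$ be a dense sequence in $K$, and put $\kappa=\sup_K\max u<\infty$. When $p=1$, condition (B) with $\ell=\max u$ gives $\kappa\le1$.

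Take independent random variables $N$ and $\rho$, where $\mathbb P(N=j)=2^{-j}$ and $\rho$ has density proportional to
$$e^{-r^p}(1+r)^{-2},\qquad r>0.$$
Put $G=\rho u_N$. Then $\mathbb Ee^{\max G}\le\mathbb Ee^{\kappa\rho}<\infty$. Define $X$ by (4).

*Lower bound.* Let $u\in C_0$ with $I(u)=a^p\in(0,\infty)$. Then $u/a$ can be approximated by some $u_j$. The event that $N=j$ and $\rho\in[az,az+1]$ has probability $\exp(-a^pz^p(1+o(1)))$. So $J_G(u)\le I(u)$, and Lemma 4(i) gives $J\le I$.

*Upper bound.* Consider an atom $y=c+ru_j$ with $\max y>0$, so that $c>-\kappa r$. If $c\ge0$, then $I(y_+)=r^p$. If $c<0$, then $I(y_+)\le r^p+\theta c$. This follows from (B) when $p=1$, and from (A) with a constant function when $p>1$.

Since $z^p\varphi(y_+/z)\le I(y_+)$, for $p>1$ we get
$$D(z)\le\mathbb Ee^{\lambda\rho^p+\kappa\rho}<\infty .$$
For $p=1$ we get
$$D(z)\le\mathbb E\Big[e^{\lambda\rho}+\int_{-\rho}^0e^{\lambda(\rho+c)-c}\,dc\Big]\le\mathbb E\Big[e^{\lambda\rho}+\frac{e^\rho}{1-\lambda}\Big]<\infty .$$
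Lemma 4(ii) now completes the proof of (5).

When $p=1$, the process has, up to a constant factor, the spectral functions $e^{-r(1-u_j(t))}$ with respect to the measure $2^{-j}(1+r)^{-2}dr$. By Lemma 1, each ratio is regularly varying or bounded. Finally, standardize the margins. ∎

*Proof of Theorem 3.* *Step 1: $\widehat S$ is a gauge.* Let $S^\vee$ be the lower semicontinuous envelope of (7). It is translation invariant and satisfies (A), since $\vee$ is continuous. It also dominates every lower semicontinuous minorant of $S$ that satisfies (A). So $\widehat S=S^\vee$ for $p>1$.

The functions in $\{S\le a\}$ have a common modulus of continuity and a common bound on their oscillation. Finite maxima inherit both. By the Arzelà–Ascoli theorem, $S^\vee$ therefore has compact level sets in $C_0$.

For $p=1$, the moment assumption and (5) give $S\ge(1+\varepsilon)\operatorname{osc}$. The function $\operatorname{osc}$ satisfies (A), and it satisfies (B) with equality. Hence $\operatorname{osc}+\frac{\varepsilon}{1+\varepsilon}S^\vee$ is a member of $\mathcal S_1$ below $S$. So $\widehat S$ exists and has compact level sets in $C_0$.

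In both cases $\widehat S$ is homogeneous, because $u\mapsto a^{-p}\widehat S(au)$ is again a member of $\mathcal S_p$ below $S$.

*Step 2: lower bound.* By Lemmas 3 and 4(i), $J\in\mathcal S_p$ and $J\le S$. Hence $J\le\widehat S$.

*Step 3: upper bound.* We verify the condition of Lemma 4(ii) for $I=\widehat S$. The part of $D(z)$ coming from $\max G>Lz$ is at most
$$e^{Mz^p}\,\mathbb E\big[e^{\max G};\ \max G>Lz\big].$$
This tends to zero if $L$ is large. For $p=1$, use the moment assumption. For $p>1$, use the Cauchy–Schwarz inequality and the bound $\mathbb P(\max G>x)\le e^{-cx^p}$ for some $c>0$ and large $x$, which follows from (5).

Fix such an $L$. For $g\in C_0$ with $2\delta<\max g\le L$, define
$$\Phi(g)=\sup\big\{\theta\ell+\lambda\varphi((g-\ell)_+):\ 0\le\ell<\max g-2\delta\big\},$$
and put $\Phi(g)=-1$ otherwise. Let $\Phi^*$ be the upper semicontinuous envelope of the bounded function $\Phi$.

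The function $\varphi$ vanishes on $\{\operatorname{osc}\le2\delta\}$. We integrate separately over heights $c\ge0$ and $c=-\ell z\in(-Lz,0)$. This shows that the remaining part of $D(z)$ is at most
$$(1+Lz)\,e^{(1-\theta)Lz}\ \mathbb Ee^{z^p\Phi^*(G/z)} .\tag{10}$$
The factor in front of the expectation is $e^{o(z^p)}$.

Let $\eta=\inf\{I(u):\operatorname{osc}u\ge\delta\}>0$. Take $g,g'\in C_0$ with $S(g)<\infty$ and $\|g'-g\|<\delta$, and let $0\le\ell<\max g'-2\delta$. Then
$$\varphi((g'-\ell)_+)\le I((g-\ell)_+),\qquad I((g-\ell)_+)\ge\eta .$$
Since $I\in\mathcal S_p$ and $I\le S$, we also have $\theta\ell+I((g-\ell)_+)\le S(g)$. Combining these three inequalities,
$$\theta\ell+\lambda\varphi((g'-\ell)_+)\le S(g)-(1-\lambda)\eta .$$
Thus $\sup(\Phi^*-S)\le-\min\{1,(1-\lambda)\eta\}<0$.

Varadhan's upper bound for bounded upper semicontinuous functions (Dembo and Zeitouni, 1998, Lemma 4.3.6) gives
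$$\limsup z^{-p}\log\mathbb Ee^{z^p\Phi^*(G/z)}\le\sup(\Phi^*-S)<0 .$$
So (10) tends to zero and $D(z)$ is bounded. Lemma 4(ii) completes the proof. ∎

## 8 Discussion

*Limit sets.* Gauges are the basic objects of the geometric approach to extremes (Balkema and Embrechts, 2007; Nolde and Wadsworth, 2022). There the set $\{I\le1\}$ describes the shape of a rescaled sample cloud. Theorem 2 lists the shapes that log-ratios of Fréchet processes can take.

If the Fréchet index is $a$ rather than 1, the term $\ell-\min u$ in (B) is multiplied by $a$, while (A) is unchanged. So a gauge that violates (A) is excluded for every index, in spite of the approximation results mentioned in Section 1.

*Sharper asymptotics.* Theorems 2 and 3 work on the logarithmic scale, and Theorem 1 prescribes the indices but not the slowly varying factors. When (6) holds with equality for three distinct points, the Hölder inequality in its proof ties the three tails together more closely than their indices show. We leave the following question open.

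**Question 1.** Given regularly varying functions $\gamma_{st}$, $s\ne t$, whose indices satisfy (6), when is there a standard Fréchet vector with $\mathbb P(X_s/X_t>x)\sim\gamma_{st}(x)$ for all $s\ne t$?
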